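\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{A chain rule for the local $\hat R$:\\ certifying joint MCMC convergence within a basin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagnostics of the $\hat R$ family compare a few summaries of several Markov chains, and passing them guarantees nothing about the joint distribution. We show that the local $\hat R$ of Moins, Arbel, Dutfoy and Girard obeys a chain rule. When two chains are steered through $D$ nested binary splits of the parameter space, a product of $D$ univariate local values controls a total variation distance on the whole space. This yields a diagnostic for any sampler that can be restarted and confined to the cells of the splits, for a target known up to a constant. Its validity requires no mixing assumption: except with probability $\eps$, either it rejects, or the $m$ chains coincide, after some additional warm-up sweeps, with independent chains started exactly from the target restricted to a single basin. Modes that no chain visits are not covered. If the chains have converged, the splits are fine enough and the confined samplers relax in $\tau$ steps, the diagnostic accepts with high probability at a cost of $O(mD\tau\log^5(mD/\eps))$ transitions. For $mD\tau\le 2^{D/8}$, this cost is optimal among black-box procedures, up to logarithmic factors. On some Gibbs samplers for which the cost is polynomial, every diagnostic that only reads the output needs exponentially long chains. The results are theoretical, and the constants are large.
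\end{abstract}

\section{Introduction}

Users of Markov chain Monte Carlo (MCMC) rarely have a usable bound on the mixing time of their sampler. They run several chains and check that the chains agree, most often with a version of the statistic $\hat R$ \citep{GR92,Veh21}; see \citet{Roy20} for a review. \citet{Moins22} apply $\hat R$ to indicator variables and identify the population quantity that is then estimated. In dimension one, this quantity characterizes equality of the laws of the chains. In dimension $d$, their procedure scans $2^{d-1}$ orientations of the orthants, and they leave multivariate diagnosis as an open problem. We ask whether agreement of the chains in their full joint distribution can be certified at polynomial cost, and what the smallest such cost is.

\subsection{What a diagnostic can certify}

A mode that no simulation reaches leaves no trace in the output. Convergence to the target $\pi$ therefore cannot be certified without outside information \citep[see][for related impossibility results]{AGT92,Brown26}. A reasonable goal is to make an unvisited mode the only possible failure. Acceptance should mean that all chains lie in one region $A$ with no internal bottleneck, and that they sample $\pi_A=\pi(\,\cdot\mid A)$ correctly, dependence structure included. This \emph{validity} should not rest on a mixing assumption, since mixing is what is being checked. The diagnostic should also accept, at moderate cost, when the sampler works well.

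\subsection{Existing multivariate diagnostics and their limitations}

\noindent\textbf{\sffamily L1. Summaries do not determine the joint law.}
This concerns tables of marginal $\hat R$ values, the statistic of \citet{BG98}, and the log-posterior. \citet{MS26} shows that no finite checklist of expectations certifies convergence. Classifiers \citep{LV22} and normalizing flows \citep{NS26} can reveal a discrepancy, and high-probability witnesses \citep{MGZ26} can prove that one exists. None of them proves that there is none.

\smallskip\noindent\textbf{\sffamily L2. General tests have exponential cost.}
The mixing tests of \citet{Batu13} are polynomial in the number of states, hence exponential in the dimension. \citet{BBM11} show that deciding convergence is computationally hard, even for chains promised to mix in polynomial time.

\smallskip\noindent\textbf{\sffamily L3. Coupling diagnostics need a coupling that meets.}
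The methods of \citet{Joh98} and \citet{BJV19} do bound total variation. They rely on a coupling designed for the sampler at hand, and a rapidly mixing chain may have no fast Markovian coupling \citep{KR01}.

\smallskip\noindent\textbf{\sffamily L4. Conditional tests assume correct conditional samples.}
Two laws on $\{0,1\}^D$ can be compared one bit at a time if their conditional distributions can be sampled \citep{BC18}, with a number of queries nearly linear in $D$ \citep{AFL24}. This applies to samplers assumed to be self-reducible \citep{BCPSS24}. For a chain of unknown quality, a run with some coordinates held fixed need not sample any conditional distribution of its output.

\medskip
We construct a diagnostic that addresses these four limitations. It evaluates only univariate local $\hat R$ statistics, on short auxiliary runs confined to smaller and smaller cells. It is valid in the above sense whenever such runs, and one final Metropolis step, can be simulated (Theorem~\ref{th:valid}). If the cells are fine enough and the confined runs relax in time $\tau$, it accepts converged chains at a cost of order $mD\tau$, up to logarithms (Theorem~\ref{th:cost}). This order is optimal for black-box procedures until it becomes exponential in $D$ (Theorem~\ref{th:lower}). Without auxiliary runs, the cost can be exponential even for a Gibbs sampler with polynomial $\tau$ (Theorem~\ref{th:passive}).

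Several ingredients come from earlier work. Fixing coordinates in turn is the device of \citet{JVV86} and \citet{Chib95}, and \citet{Chen25} derive global mixing bounds from single-coordinate inequalities under such conditionings. Replicated runs from a common point appear in the nested $\hat R$ of \citet{Marg21}. The closest test is that of \citet{AFL24}. Their single-bit divergence turns out to equal $1-R^{-2}$, and we borrow from them the uneven allocation of samples, which goes back to Levin. Our chain rule is proved by a Hellinger process argument \citep[Chapter~V]{JS03}. The new step is a steering construction that removes the need for correct conditional samples, and that yields exact draws from $\pi_A$ when combined with the invariance of $\pi$.

Section~\ref{sec:seq} defines the population and sample versions of the statistic. Section~\ref{sec:diag} presents the diagnostic, its guarantees and two examples. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses what remains open. Proofs are in the appendices.

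\section{Sequential version of the local $\hat R$}
\label{sec:seq}

\subsection{Confined samplers}
\label{sec:setting}

Let $\pi$ be a probability on a standard Borel space $\Theta$, and let $P$ be a $\pi$-invariant Markov kernel. We write $\|\mu-\nu\|_\TV=\sup_B|\mu(B)-\nu(B)|$. The construction uses three objects.

\paragraph{Splits.} Fix measurable indicators $I_1,\dots,I_D:\Theta\to\{0,1\}$. A \emph{cell of level $k$} is a nonempty level set of $(I_1,\dots,I_k)$. The only cell of level $0$ is $\Theta$, and the cells of level $D$ are called \emph{leaves}. On $\{0,1\}^d$ one takes the coordinates. On $\mathbb R^d$ one takes $I_k=\II\{\theta_c\le a\}$, where the coordinate $c$ and the threshold $a$ may depend on $I_1,\dots,I_{k-1}$, so that the cells are boxes.

\paragraph{Confined kernels.} For $k=1,\dots,D$, let $P_k$ be a $\pi$-invariant kernel that, from any state, stays in the current cell of level $k-1$. One choice is the Gibbs sampler for $\pi$ conditioned on that cell. If $P$ is reversible, another is to run $P$ and cancel the moves that leave the cell.

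\paragraph{Leaf move.} On each leaf $C$, write $\pi(d\theta)=c_Cf(\theta)\lambda_C(d\theta)$. Here $\lambda_C$ is a probability on $C$ that can be sampled, $f\ge0$ can be evaluated, and $c_C>0$ may be unknown. From $\theta\in C$, draw $Z\sim\lambda_C$ and $V$ uniform on $(0,1)$, and accept the move to $Z$ if $Vf(\theta)<f(Z)$. This Metropolis kernel is denoted by $P_{D+1}$, and $\beta$ denotes its rejection probability under $\pi$. When the leaves are single points, the move does nothing and $\beta=0$.

\medskip
Given a run length $T\ge1$, a \emph{sweep} is a transition of the $\pi$-invariant kernel
\[
K=P_1^T\,P_2^T\cdots P_D^T\,P_{D+1}.
\]
We assume no irreducibility, reversibility or rate of convergence for $P,P_1,\dots,P_D$.

\subsection{Population version}

For two chains under which an indicator has means $p$ and $q$, the population local value of \citet{Moins22} is
\begin{equation}
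\label{eq:R}
R(p,q)=\sqrt{1+\frac{(p-q)^2}{2\{p(1-p)+q(1-q)\}}}.
\end{equation}
We set $R(0,0)=R(1,1)=1$ and $R(0,1)=R(1,0)=\infty$.

The \emph{steered pair} started at $(x,y)$ consists of a leader with $X_0=x$ and a follower with $Y_0=y$. For $k=1,\dots,D$:
\begin{enumerate}
\item The leader makes one run: $X_k\sim P_k^T(X_{k-1},\cdot)$.
\item The follower makes independent runs from $P_k^T(Y_{k-1},\cdot)$, always restarting at $Y_{k-1}$, until one ends with the same value of $I_k$ as $X_k$. Its endpoint is $Y_k$.
\end{enumerate}
The two states are then in the same leaf, and they make the leaf move with the same $(Z,V)$, which gives $X_{D+1}$ and $Y_{D+1}$. The pair \emph{meets} if both accept. If at some stage the required value of $I_k$ has probability zero for the follower, the pair is said not to meet, and the follower finishes its sweep independently. The law of this process is denoted by $\PP_{x,y}$.

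Steering biases the follower, so the steered pair is not a coupling of two sweeps, and meeting alone proves nothing. The bias is measured by
\[
p_k=P_k^TI_k(X_{k-1}),\qquad q_k=P_k^TI_k(Y_{k-1}),\qquad R_k=R(p_k,q_k).
\]
Define $R_\otimes=R_1\cdots R_D$ if the pair meets, and $R_\otimes=\infty$ otherwise.

\begin{Prop}[Chain rule]
\label{prop:chain}
For all $x,y\in\Theta$ and $\rho\in[1,\infty)$,
\[
\|K(x,\cdot)-K(y,\cdot)\|_\TV\le\sqrt{1-\rho^{-4}}+\PP_{x,y}(R_\otimes>\rho).
\]
More precisely, $K(x,\cdot)$ and $K(y,\cdot)$ are both bounded below by a measure $\omega\ll\pi$ of mass at least $\PP_{x,y}(R_\otimes\le\rho)-\sqrt{1-\rho^{-4}}$.
\end{Prop}

The dimension does not appear in this bound. At the customary threshold $\rho=1.01$, the first term is less than $0.2$. This leads us to define the \emph{basin} of $x$ as
\[
A(x)=\big\{y\in\Theta:\ \PP_{x,y}(R_\otimes\le1.01)\ge7/8\big\}.
\]
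A basin has no internal bottleneck for the sweep. To state this, let $\Phi_K(B)=\int_BK(y,B^c)\,\pi(dy)$ be the stationary flow out of $B$.

\begin{Cor}
\label{cor:basin}
Let $A=A(x)$. Then $\|K(y,\cdot)-K(y',\cdot)\|_\TV\le2/3$ for all $y,y'\in A$. If $\pi(A)>0$, then for every measurable $B$,
\[
\Phi_K(B)\ge\frac{\pi(A\cap B)\,\pi(A\setminus B)}{3\,\pi(A)}.
\]
\end{Cor}

\subsection{Sample version and thresholds}
\label{sec:sample}

Runs restarted from $X_{k-1}$ give independent Bernoulli$(p_k)$ values of $I_k$, however badly the sampler mixes. No effective sample size has to be estimated. Since a discrepancy may be concentrated at one level or spread over all of them, we give the levels different sample sizes, at random. Put $z=\log(1000D)$. A \emph{trial} for $(x,y)$ has two steps.
\begin{enumerate}
\item Simulate the steered pair. Stop and raise an alarm if the follower needs more than $200D$ runs in total, or if the pair does not meet.
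\item Draw a uniform permutation $(J_1,\dots,J_D)$ of $\{1,\dots,D\}$ and set
\[
\ell_k=\frac{J_k}{1000D},\qquad n_k=\Big\lceil\frac{16z}{\ell_k}\Big\rceil.
\]
For each $k$, make $n_k$ fresh runs of $P_k^T$ from each of $X_{k-1}$ and $Y_{k-1}$. Let $\hat R_k$ be \eqref{eq:R} evaluated at the two observed frequencies of $\{I_k=1\}$. Raise an alarm if $\hat R_k^2>1+\ell_k$ for some $k$.
\end{enumerate}
Since $\sum_k1/J_k\le1+\log D$, a trial always costs $O(TD\log^2(2D))$ transitions.

Let $\pi_k(\theta)$ be the conditional probability under $\pi$ of $\{I_k=1\}$ given the cell of level $k-1$ that contains $\theta$, with the value $0$ on null cells. Let $\varphi(x)$ be the probability that a sweep $(X_k)$ started at $x$ either rejects its leaf move or satisfies
\begin{equation}
\label{eq:bad}
|P_k^TI_k(X_{k-1})-\pi_k(X_{k-1})|>\eta:=\frac1{20000D}\quad\text{for some }k.
\end{equation}

\begin{Prop}
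\label{prop:trial}
A trial for $(x,y)$ raises an alarm with probability
\begin{itemize}
\item[\normalfont(i)] at least $1/10$ if $y\notin A(x)$;
\item[\normalfont(ii)] at most $\varphi(x)+\varphi(y)+0.015$ in all cases.
\end{itemize}
\end{Prop}

\section{Multivariate diagnosis}
\label{sec:diag}

\subsection{Algorithm}

Let $x_1,\dots,x_m$ be the states of $m\ge2$ chains at the end of their usual warm-up. Fix a chain length $n$ and an error level $\eps\in(0,1/2)$, and put
\[
r=\lceil\log_{3/2}(2m/\eps)\rceil,\qquad M=m(r+2),\qquad N=\lceil360\log(2M/\eps)\rceil.
\]
\begin{enumerate}
\item Independently for each $j$, extend the warm-up by $r$ sweeps. This gives $\xi^{(0,j)}=x_j,\xi^{(1,j)},\dots,\xi^{(r,j)}$.
\item Independently for each $j$, run the original sampler $P$ for $n$ steps from $\theta^{(0,j)}=\xi^{(r,j)}$. The output is the array $\boldsymbol\theta=(\theta^{(i,j)})$.
\item Call \emph{checkpoints} the $M$ states $\xi^{(i,j)}$ and $\theta^{(n,j)}$, for $0\le i\le r$ and $1\le j\le m$. For each checkpoint $y$, make $N$ independent trials for $(x_1,y)$. \emph{Accept} if no checkpoint produces more than $N/16$ alarms, and \emph{reject} otherwise.
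\end{enumerate}

\subsection{Validity}

\begin{Theo}
\label{th:valid}
In the setting of Section~\ref{sec:setting}, let $T$ and $x_1,\dots,x_m$ be arbitrary, and put $A=A(x_1)$.
\begin{itemize}
\item[\normalfont(i)] The probability of accepting while some checkpoint lies outside $A$ is at most $\eps/2$. If $\pi(A)=0$, then $\PP(\mathrm{accept})\le\eps$.
\item[\normalfont(ii)] If $\pi(A)>0$, there is, on an extension of the probability space, an array $\tilde{\boldsymbol\theta}$ of $m$ independent Markov chains with kernel $P$ and initial law $\pi_A$ such that
\[
\PP\big(\mathrm{accept}\ \text{ and }\ \boldsymbol\theta\ne\tilde{\boldsymbol\theta}\big)\le\eps.
\]
\item[\normalfont(iii)] If $\pi(A)>0$, then $\PP(\mathrm{accept})\le\eps+\{\pi_AP^n(A)\}^m$.
\end{itemize}
\end{Theo}

Part~(ii) covers all functions of the output at once. Suppose that an inference would be wrong with probability at most $\alpha$ if the chains were started exactly from $\pi_A$. Then the probability that the diagnostic accepts and the inference is wrong is at most $\alpha+\eps$. This is a joint probability, not one conditional on acceptance. Part~(iii) says that acceptance is unlikely unless the sampler tends to remain in $A$, and it becomes sharper as $m$ grows. Because the starting points are arbitrary, the splits and kernels may be tuned during the warm-up.

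Dispersed starting points have their usual role. Suppose that $x_2,\dots,x_m$ are independent draws from a law $\mu$, independent of $x_1$ and of the tuning. By~(i), for $t\in(0,1)$,
\[
\PP\big(\mathrm{accept}\text{ and }\mu(A^c)>t\big)\le\eps/2+(1-t)^{m-1}.
\]
Any assumption that bounds $\pi(A^c)$ in terms of $\mu(A^c)$ thus gives a guarantee for $\pi$ itself, since $\|\pi_A-\pi\|_\TV=\pi(A^c)$.

\subsection{Acceptance probability and cost}

Acceptance requires that each confined sampler forget the initial value of one indicator. We say that the confined samplers \emph{relax in time $\tau\ge1$} if
\begin{equation}
\label{eq:tau}
\int|P_k^tI_k-\pi_k|\,d\pi\le e^{-t/\tau}\qquad\text{for all }t\ge0\text{ and }k\le D.
\end{equation}
This holds, for instance, if each $P_k$ is reversible with absolute spectral gap at least $1/\tau$ on every cell of level $k-1$ of positive mass.

\begin{Theo}
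\label{th:cost}
Assume \eqref{eq:tau} and $\beta\le\eps/(800M)$. Let the splits and kernels be fixed, and let $x_j$ be random with law $\mu_j$. If $T\ge\tau\log(2\cdot10^7MD^2/\eps)$, then
\[
\PP(\mathrm{reject})\le\eps+\sum_{j=1}^m\|\mu_j-\pi\|_\TV.
\]
With the smallest such $T$, Steps~1 and~3 use $O\big(mD\tau\log^5(mD/\eps)\big)$ transitions, with a universal constant.
\end{Theo}

The value of $\tau$ need not be known for Theorem~\ref{th:valid} to apply. A run length that is too short may cause a rejection, but the guarantee attached to acceptance still holds.

\subsection{Illustrative examples}

\paragraph{Example 1: Binary parameters.}
Let $P$ be the random scan Gibbs sampler on $\{0,1\}^d$, as in Bayesian variable selection. Then $D=d$, $\beta=0$, and $P_k$ is $P$ with the updates of the first $k-1$ coordinates skipped. A sweep that goes from $B$ to $B^c$ leaves $B$ at one of its steps, so $\Phi_K(B)\le dT\,\Phi_P(B)$. Corollary~\ref{cor:basin} therefore also excludes bottlenecks of the original sampler inside $A$. For the hard-core model on graphs of bounded degree, at a fixed fugacity below the uniqueness threshold, the mixing bound of \citet{CLV21} applies to every induced subgraph and gives $\tau=O(d)$. The cost is then $md^2$ single-site updates, up to logarithms.

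\paragraph{Example 2: Log-concave targets.}
Let $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U$ is $C^2$, its Hessian has all eigenvalues in $[1,\kappa]$, and its minimizer lies in $[-w,w]^d$. Take for $P_k$ the random scan Gibbs sampler for $\pi$ conditioned on the current box. Appendix~\ref{app:lc} shows that \eqref{eq:tau} holds with $\tau=\kappa d$, and that $D=O(d\log(md\kappa(w+1)/\eps))$ bisections make $\beta$ small enough. The cost is $m\kappa d^2$ coordinate updates, up to logarithms. Log-concavity is used only to predict acceptance.

\section{Lower bounds}
\label{sec:lower}

By Theorem~\ref{th:valid}(i) and Corollary~\ref{cor:basin}, the diagnostic rejects with probability at least $1-\eps/2$ when two starting points lie in disjoint sets that no kernel can leave. We show that this minimal requirement already forces the cost of Theorem~\ref{th:cost}.

A \emph{problem} consists of a target, its kernels and a law for the starting points. A procedure \emph{separates} two families of problems $\mathcal H_0$ and $\mathcal H_1$ if it accepts with probability at least $2/3$ on each problem of $\mathcal H_0$, and at most $1/3$ on each problem of $\mathcal H_1$.

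\subsection{Procedures with auxiliary runs}

A \emph{black-box procedure} receives the starting points and makes adaptive queries. A query returns either a draw from $P_k(\theta,\cdot)$ or the unnormalized target density at $\theta$, for any chosen $k$ and $\theta$.

\begin{Theo}
\label{th:lower}
Let $m\ge2$, $\tau\ge1$, and let $D\ge32$ be a multiple of $4$. There are two families of problems on $\{0,1\}^D$, split along the coordinates and with $P=P_1$, such that:
\begin{itemize}
\item in $\mathcal H_0$, the starting points are independent draws from $\pi$, one step of $P$ from the support of $\pi$ gives an exact draw from $\pi$, and \eqref{eq:tau} holds;
\item in $\mathcal H_1$, two starting points lie in disjoint sets of mass $1/2$ that no kernel leaves;
\item any black-box procedure that separates them with at most $Q$ queries satisfies
\[
Q+m>2^{D/8}\qquad\text{or}\qquad Q\log_2\big(4(Q+m)\big)\ge mD\tau/40.
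\]
\end{itemize}
\end{Theo}

When $mD\tau\le2^{D/8}$, Theorem~\ref{th:cost} is thus optimal in $m$, $D$ and $\tau$ simultaneously, up to logarithmic factors. Since $P$ mixes in one step under $\mathcal H_0$, the parameter $\tau$ cannot be replaced by the mixing time of the original sampler.

\subsection{Procedures that only read the output}

A diagnostic is \emph{passive} if it sees only the states of the chains, with the unnormalized density and all full conditional distributions at these states. Its computing time is unrestricted. This includes the usual versions of $\hat R$, the multivariate local $\hat R$ over all orientations, and classifiers trained on the output.

\begin{Theo}
\label{th:passive}
Let $h\ge2$ and $d=h+2$. There are two families of problems for the random scan Gibbs sampler with $m=2$ chains, on a product of $d$ finite sets described by $D=3h+2$ binary digits, such that:
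\begin{itemize}
\item in $\mathcal H_0$, the chains are independent and stationary, and the Gibbs samplers of the conditioned targets satisfy \eqref{eq:tau} with $\tau=2d^2$;
\item in $\mathcal H_1$, the chains start in disjoint closed classes of mass $1/2$;
\item any passive diagnostic that separates them from $n$ states per chain has $n\ge2^{h/2}/(\sqrt3\,h)$.
\end{itemize}
\end{Theo}

The diagnostic of Section~\ref{sec:diag} separates these families with $O(d^3\log^5d)$ updates.

\section{Discussion}
\label{sec:disc}

Univariate local $\hat R$ statistics suffice to certify joint convergence within a basin, provided that they are computed along a random sequence of nested cells. This sequence replaces the scan over exponentially many orthants. The resulting cost is nearly linear in $mD\tau$, and the lower bounds show that both the auxiliary runs and the dependence on $\tau$ are needed in general.

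Three restrictions should be kept in mind. The certificate concerns $\pi_A$ and says nothing about the mass of unvisited modes. It applies to the draws made after the additional sweeps. A converged sampler may also be rejected if its confined versions are slow, which Theorem~\ref{th:lower} shows to be unavoidable for a cheap black-box method.

The constants were chosen to keep the proofs short. They are far too large for routine use, and we report no experiments. Proposition~\ref{prop:chain} itself has small constants, so sharper sequential tests of $R_\otimes\le1.01$ are a natural next step. Another is to choose the splits so as to make $\tau$ small.

\begin{appendices}

\section{Proofs for Section~\ref{sec:seq}}

For a Bernoulli parameter $p$, write $p(1)=p$ and $p(0)=1-p$. Direct calculation from \eqref{eq:R}, with the convention $0/0=0$, gives
\begin{equation}
\label{eq:harm}
1-R^{-2}(p,q)=\sum_{b=0}^1\frac{(p(b)-q(b))^2}{2(p(b)+q(b))},\qquad
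R^{-2}(p,q)=\sum_{b=0}^1\frac{2p(b)q(b)}{p(b)+q(b)}.
\end{equation}
A harmonic mean is at most a geometric mean, so $R^{-2}(p,q)\le\sum_b\sqrt{p(b)q(b)}$.

\paragraph{Proof of Proposition~\ref{prop:chain}.}
Let $\mathcal F_k$ be generated by the pair up to stage $k$, and put $b_k=I_k(X_k)$. The quantities $p_k,q_k,R_k$ are $\mathcal F_{k-1}$-measurable, and $b_k$ is Bernoulli$(p_k)$ given $\mathcal F_{k-1}$. Define $L_0=1$ and
\[
L_k=\prod_{i\le k}\frac{q_i(b_i)}{p_i(b_i)},\qquad a_k=\sum_b\sqrt{p_k(b)q_k(b)}\ge R_k^{-2}.
\]

\emph{Removing the bias of the follower.} Given $\mathcal F_{k-1}$ and $b_k=b$ with $q_k(b)>0$, and provided $L_{k-1}>0$, the law of $Y_k$ is $P_k^T(Y_{k-1},\cdot)$ conditioned on $\{I_k=b\}$. For measurable $g\ge0$ it follows that
\[
\EE[L_kg(Y_k)\mid\mathcal F_{k-1}]=L_{k-1}\sum_{b:\,p_k(b)>0}P_k^T\big(g\,\II\{I_k=b\}\big)(Y_{k-1})\le L_{k-1}P_k^Tg(Y_{k-1}).
\]
In particular $(L_k)$ is a supermartingale. Iterating the inequality and adding the leaf move gives
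\begin{equation}
\label{eq:unbias}
\EE\big[L_D\II\{Y_{D+1}\in B\}\big]\le K(y,B).
\end{equation}
Define
\[
\omega(B)=\EE\big[\min(1,L_D)\,\II\{R_\otimes\le\rho,\ X_{D+1}\in B\}\big].
\]
The leader makes an ordinary sweep, so $\omega\le K(x,\cdot)$. On $\{R_\otimes\le\rho\}$ the pair meets, so $X_{D+1}=Y_{D+1}=Z$ and $f(Z)>0$. Hence $\omega\le K(y,\cdot)$ by \eqref{eq:unbias}. Also $\omega\ll\pi$, because each $\lambda_C$ restricted to $\{f>0\}$ is absolutely continuous with respect to $\pi$.

\emph{The mass of $\omega$.} Let $\sigma$ be the largest $k\in\{0,\dots,D\}$ such that $R_1\cdots R_k\le\rho$. Since $R_i\ge1$, we have $\{\sigma\ge k\}=\{R_1\cdots R_k\le\rho\}\in\mathcal F_{k-1}$. On this event $a_k>0$, and $a_k^{-1}\sqrt{q_k(b_k)/p_k(b_k)}$ has conditional mean one. Therefore
\[
1=\EE\Big[\sqrt{L_\sigma}\prod_{k\le\sigma}a_k^{-1}\Big]\le\rho^2\,\EE\sqrt{L_\sigma}.
\]
Put $t=\EE(1-L_\sigma)_+$. Then $\EE\min(1,L_\sigma)=1-t$, and $\EE\max(1,L_\sigma)=\EE L_\sigma+t\le1+t$. By the Cauchy--Schwarz inequality,
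\[
\rho^{-4}\le\big(\EE\sqrt{L_\sigma}\big)^2\le(1-t)(1+t),
\]
so $t\le\sqrt{1-\rho^{-4}}$. Finally $\sigma=D$ on $\{R_\otimes\le\rho\}$, whence $\omega(\Theta)\ge\PP_{x,y}(R_\otimes\le\rho)-t$. The total variation distance is at most $1-\omega(\Theta)$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:basin}.}
For $y\in A$, the measure $\omega$ obtained with $\rho=1.01$ has mass at least $7/8-0.2>2/3$. Thus $K(y,\cdot)$ is within $1/3$ of $K(x,\cdot)$, which proves the first claim. For $y\in A\cap B$ and $y'\in A\setminus B$, it follows that $K(y,B^c)+K(y',B)\ge1/3$. Integrate this inequality against $\pi(dy)\pi(dy')$. By invariance $\Phi_K(B^c)=\Phi_K(B)$, so the left side integrates to at most $\Phi_K(B)\pi(A)$. \hfill$\square$

\begin{Lem}
\label{lem:bit}
Let $0<\ell\le10^{-3}$. Let $\hat p,\hat q$ be the frequencies in i.i.d.\ Bernoulli$(p)$ and Bernoulli$(q)$ samples of size $s\ge16z/\ell$, and put $\hat R=R(\hat p,\hat q)$. With probability at least $1-4e^{-z}$, both of the following hold:
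\begin{itemize}
\item[\normalfont(a)] if $1-R^{-2}(p,q)\ge4\ell$, then $\hat R^2>1+\ell$;
\item[\normalfont(b)] if $|p-q|\le\ell/10$, then $\hat R^2\le1+\ell$.
\end{itemize}
\end{Lem}

\paragraph{Proof.}
Let $H$ be the Hellinger metric, $H^2(p,q)=\sum_b(\sqrt{p(b)}-\sqrt{q(b)})^2$. From \eqref{eq:harm},
\[
H^2/2\le1-R^{-2}\le H^2\le2|p-q|.
\]
The Kullback--Leibler divergence dominates $H^2$, so Chernoff's bound gives $\PP(H^2(\hat p,p)>z/s)\le2e^{-z}$, and likewise for $\hat q$. Outside these two events, $\hat H=H(\hat p,\hat q)$ is within $2\sqrt{z/s}\le\sqrt\ell/2$ of $H(p,q)$.

In case (a), $\hat H\ge\frac32\sqrt\ell$, so $\hat R^2-1\ge1-\hat R^{-2}\ge9\ell/8$. In case (b), $\hat H^2\le(5^{-1/2}+1/2)^2\ell\le0.9\ell$, so $\hat R^2\le(1-0.9\ell)^{-1}\le1+\ell$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:trial}.}
We regard the trial as a function of a steered pair that is generated without any limit on the number of runs.

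(i) With probability greater than $1/8$, the pair has $R_\otimes>1.01$. It suffices to show that an alarm then has conditional probability at least $4/5$. This is clear if Step~1 raises one. Otherwise the pair meets, and $\Delta_k=1-R_k^{-2}$ satisfies
\[
\sum_k\Delta_k\ge1-\prod_k(1-\Delta_k)>1-1.01^{-2}>0.0197.
\]
Let $t_k=\min(D,\lfloor250D\Delta_k\rfloor)$, so that $J_k\le t_k$ implies $\Delta_k\ge4\ell_k$. Reveal the $J_k$ in decreasing order of $t_k$. As long as each revealed value exceeds its own threshold, the values $1,\dots,t_k$ are unused when $J_k$ is revealed. Hence
\[
\PP(J_k>t_k\text{ for all }k)\le\prod_k(1-t_k/D).
\]
This product is zero if some $t_k=D$. Otherwise it is at most $\exp(1-250\sum_k\Delta_k)<0.03$. Apply Lemma~\ref{lem:bit}(a) at the first level with $J_k\le t_k$. Since $4e^{-z}\le0.004$, an alarm has conditional probability at least $0.97\times0.996>4/5$.

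(ii) We construct an ordinary sweep $(Y_k')$ from $y$ together with the pair. At stage $k$, if no mismatch has occurred yet, we have $Y'_{k-1}=Y_{k-1}$. Draw $(b_k,b_k')$ from a maximal coupling of Bernoulli$(p_k)$ and Bernoulli$(q_k)$, and generate $X_k$ and the runs of the follower given $b_k$. If $b_k'=b_k$, set $Y_k'=Y_k$. Otherwise declare a mismatch, draw $Y_k'$ from $P_k^T(Y_{k-1},\cdot)$ conditioned on $\{I_k=b_k'\}$, and let $Y'$ continue independently. If there is no mismatch at any stage, $Y'$ makes the same leaf move as $Y$. Each step of $Y'$ has the conditional law required of an ordinary sweep.

Up to the first mismatch, $X_{k-1}$ and $Y'_{k-1}$ lie in the same cell of level $k-1$. If neither satisfies the inequality in \eqref{eq:bad}, then $|p_k-q_k|\le2\eta$, and a mismatch at stage $k$ has conditional probability at most $2\eta$. Let $E$ be the event that there is no mismatch, that \eqref{eq:bad} holds for neither sweep, and that both accept their leaf move. Then
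\[
\PP(E^c)\le\varphi(x)+\varphi(y)+2\eta D.
\]
On $E$ the pair meets, and $|p_k-q_k|\le2\eta\le\ell_k/10$ for all $k$. By Lemma~\ref{lem:bit}(b), Step~2 then raises an alarm with probability at most $4De^{-z}=0.004$.

It remains to control the number $G_k$ of runs of the follower at stage $k$. Given the past and $(b_k,b_k')$, it is geometric with mean $1/q_k(b_k)$. Thus
\[
\EE\big[G_k\,\II\{\text{no mismatch up to stage }k\}\big]\le\EE\sum_{b:\,q_k(b)>0}\frac{\min(p_k(b),q_k(b))}{q_k(b)}\le2.
\]
By Markov's inequality, $\PP(E,\ \sum_kG_k>200D)\le0.01$. The result follows from $2\eta D+0.004+0.01\le0.015$. \hfill$\square$

\section{Proofs for Section~\ref{sec:diag}}

Say that a checkpoint \emph{passes} if it produces at most $N/16$ alarms. We have $1/10-1/16=1/16-1/40=3/80$ and $\exp(-2N(3/80)^2)\le\eps/(2M)$. Conditionally on Steps~1 and~2, Hoeffding's inequality and Proposition~\ref{prop:trial} give
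\begin{align}
\PP(y\text{ passes})&\le\eps/(2M)&&\text{if }y\notin A(x_1),\label{eq:sound}\\
\PP(y\text{ does not pass})&\le\eps/(2M)&&\text{if }\varphi(x_1),\varphi(y)\le1/200.\label{eq:complete}
\end{align}

\paragraph{Proof of Theorem~\ref{th:valid}.}
(i) The first claim follows from \eqref{eq:sound}. Suppose that $\pi(A)=0$. For $y\in A$, the measure $\omega\le K(y,\cdot)$ has mass at least $2/3$ and gives no mass to $A$, so $K(y,A)\le1/3$. The first chain therefore stays in $A$ throughout its $r$ sweeps with probability at most $3^{-r}\le\eps/2$. This proves the second claim.

(ii) Fix $j$. Say that chain $j$ \emph{survives} to time $i$ if $\xi^{(0,j)},\dots,\xi^{(i,j)}\in A$. Define
\[
\nu_i(B)=\PP\big(\text{chain $j$ survives to time $i$},\ \xi^{(i,j)}\in B\big),\qquad e_i=(\nu_i-\pi_A)^+(\Theta).
\]
We claim that $e_{i+1}\le\frac23e_i$. For measurable $B\subset A$ we have $\nu_{i+1}(B)=\nu_iK(B)$, while invariance gives
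\[
\pi_AK(B)\le\frac{\pi K(B)}{\pi(A)}=\pi_A(B).
\]
Hence $\nu_{i+1}(B)-\pi_A(B)\le(\nu_i-\pi_A)K(B)$. The positive and negative parts of $\nu_i-\pi_A$ are carried by $A$. The first has mass $e_i$, and the second has mass at least $e_i$ because $\nu_i(\Theta)\le1$. By Corollary~\ref{cor:basin},
\[
(\nu_i-\pi_A)K(B)\le e_i\Big\{\sup_{y\in A}K(y,B)-\inf_{y\in A}K(y,B)\Big\}\le\frac23e_i.
\]
Taking the supremum over $B$ proves the claim. As $e_0\le1$, we obtain $e_r\le(2/3)^r\le\eps/(2m)$.

Let $\bar\nu=\nu_r\wedge\pi_A$. If chain $j$ survives to time $r$, \emph{retain} it with probability $(d\bar\nu/d\nu_r)(\xi^{(r,j)})$, using an additional independent uniform variable. If it is retained, let the $j$th chain of $\tilde{\boldsymbol\theta}$ equal that of $\boldsymbol\theta$. In all other cases, let it be a fresh chain with kernel $P$, started from the normalization of $\pi_A-\bar\nu$.

The resulting chain has initial law $\bar\nu+(\pi_A-\bar\nu)=\pi_A$. It has kernel $P$, since retention does not depend on the moves of Step~2. The $m$ constructions are independent, since $A$ is deterministic and Step~3 is not used. Each chain survives without being retained with probability $e_r$. Therefore
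\begin{equation}
\label{eq:retain}
\PP\big(\text{all checkpoints lie in }A,\ \boldsymbol\theta\ne\tilde{\boldsymbol\theta}\big)\le\eps/2.
\end{equation}
Together with (i), this proves (ii).

(iii) Outside the events bounded in (i) and \eqref{eq:retain}, acceptance implies that $\tilde\theta^{(n,j)}\in A$ for every $j$. This last event has probability $\{\pi_AP^n(A)\}^m$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{th:cost}.}
In a sweep started from $\pi$, every $X_k$ has law $\pi$. By \eqref{eq:tau} and Markov's inequality,
\[
\int\varphi\,d\pi\le\beta+De^{-T/\tau}/\eta=\beta+20000D^2e^{-T/\tau}.
\]
If $x_j$ has law $\pi$, so does each checkpoint of chain $j$. Replacing $\pi$ by $\mu_j$ changes the probability of any event concerning that chain by at most $\|\mu_j-\pi\|_\TV$. The probability that some checkpoint has $\varphi>1/200$ is therefore at most
\[
\sum_j\|\mu_j-\pi\|_\TV+200M\big(\beta+20000D^2e^{-T/\tau}\big)\le\sum_j\|\mu_j-\pi\|_\TV+\frac\eps4+\frac\eps5.
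\]
The state $x_1$ is itself a checkpoint. On the complementary event, \eqref{eq:complete} thus bounds the probability of rejection by $\eps/2$.

Step~1 uses $mr(DT+1)$ transitions and Step~3 uses $O(MNTD\log^2(2D))$. With the smallest admissible $T$, each of $M/m$, $N$ and $T/\tau$ is $O(\log(mD/\eps))$. \hfill$\square$

\section{Proofs for Section~\ref{sec:lower}}

Both proofs are collision arguments. Random labels hide whether the support has one component or two, until two chains reach the same place.

\paragraph{Proof of Theorem~\ref{th:lower}.}
\emph{Construction.} Let $h=D/2$, which is even and at least $16$, and write states as $(u,v)\in\{0,1\}^h\times\{0,1\}^h$. Independently for each $u$, draw a uniform pair of distinct labels $v_1(u),v_2(u)\in\{0,1\}^h$. For $s=1,2$, call $S_s=\{(u,v_s(u)):u\in\{0,1\}^h\}$ a \emph{sheet}.

In $\mathcal H_0$ the target is uniform on $S_1$, and in $\mathcal H_1$ it is uniform on $S_1\cup S_2$. The unnormalized density is the indicator of the support. All kernels are the identity outside the support. On the support they keep the sheet, update the label accordingly, and act on $u$ as follows:
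\begin{itemize}
\item $P_1$ redraws $u$ uniformly;
\item for $2\le k\le h$, $P_k$ redraws $(u_k,\dots,u_h)$ uniformly with probability $1/\tau$, and otherwise does nothing;
\item for $k>h$, $P_k$ is the identity.
\end{itemize}
The starting points have independent uniform values of $u$. In $\mathcal H_0$ they all lie on $S_1$. In the alternative of index $j$, the point $x_j$ lies on $S_2$ and the others lie on $S_1$. The families consist of all choices of the labels and of $j$.

Under $\mathcal H_0$ and for $t\ge1$, the integral in \eqref{eq:tau} equals $\frac12(1-1/\tau)^t$ if $2\le k\le h$, and zero otherwise. So \eqref{eq:tau} holds. Suppose that a procedure separates the families and that $Q'=Q+m\le2^{h/4}$. From now on, probabilities include the random labels.

\emph{Guessing a state does not help.} Modify each experiment so that a queried state that has not previously been received as a starting point, or as a draw from such a point or its descendants, is treated as lying outside the support. Given the history of a modified experiment, such a state belongs to the support with probability at most $2^{1-h}$. The modification thus changes each acceptance probability by at most $2Q2^{-h}$. We work with the modified experiments.

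\emph{Reduction to collisions.} Organize the received points of the support into $m$ groups. Group $j$ initially contains $x_j$, and a draw joins the group in which its parent first appeared. Let $\Lambda_j$ be the greatest length of a common prefix between the $u$ of a point of group $j$ and the $u$ of a point of another group.

As long as $\Lambda_j<h$, the null experiment and the alternative of index $j$ evolve in the same way. In both, a new value of $u$ receives an independent uniform label, and a repeated value receives its previous label. Their acceptance probabilities thus differ by at most $\PP_0(\Lambda_j=h)$, where $\PP_0$ refers to the modified null experiment and $\Lambda_j$ is taken at its end. Put $\Psi=\sum_j(\Lambda_j-h/2)_+$. Averaging over $j$ gives
\begin{equation}
\label{eq:adv}
\frac13\le4Q2^{-h}+\frac{2\,\EE_0\Psi}{mh}.
\end{equation}

\emph{Growth of $\Psi$.} Write $[u,u']$ for the length of the common prefix of $u$ and $u'$. A new point $u$ of group $i$ increases $\Lambda_j$ for at most one index $j\ne i$. Indeed, suppose that it increases $\Lambda_j$ and $\Lambda_{j'}$ through points $u'$ and $u''$ of these two groups, with $[u,u']\ge[u,u'']$. Then $[u',u'']\ge[u,u'']$ already exceeded the old value of $\Lambda_{j'}$, which is impossible. Each new point therefore changes at most two terms of $\Psi$.

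Reveal the starting points one at a time. A starting point or a draw from $P_1$ has a uniform $u$. A union bound over the earlier points shows that it increases $\Psi$ by at most
\[
2\sum_{t\ge1}Q'2^{-h/2-t}=2Q'2^{-h/2}
\]
in conditional expectation.

Consider next a query to $P_k$, $2\le k\le h$, at a parent $\bar u$. With probability $1/\tau$ it redraws a suffix and produces $u$. Suppose that some $\Lambda_j$ then increases to $[u,u']$, where $u'$ lies outside the group of $\bar u$. Its old value was at least $[\bar u,u']$, so $[u,u']>[\bar u,u']$. Since $u$ and $\bar u$ share their first $k-1$ digits, this forces $[\bar u,u']\ge k-1$. The increase is thus at most $G$, the longest run of agreement starting at position $k$ between $u$ and an earlier point. Since $\PP(G\ge t)\le\min(1,Q'2^{-t})$, we have $\EE G\le\log_2(4Q')$. Summing over all points and queries,
\[
\EE_0\Psi\le2Q'^2\,2^{-h/2}+\frac{2Q\log_2(4Q')}{\tau}\le2+\frac{2Q\log_2(4Q')}\tau.
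\]
Insert this in \eqref{eq:adv}, and use $4Q2^{-h}<0.001$ and $4/(mh)\le1/8$. This gives $4Q\log_2(4Q')/(mh\tau)\ge1/5$, which is the stated bound. \hfill$\square$

\paragraph{Proof of Theorem~\ref{th:passive}.}
\emph{Construction.} Let $(s,u)\mapsto v_s(u)$ be a uniformly random bijection from $\{1,2\}\times\{0,1\}^h$ to $\{0,\dots,2^{h+1}-1\}$. For a vertex $u$ of the cube and a direction $i\le h$, consider the edge that leaves $u$ in direction $i$. Let $u^{\rm e}$ and $u^{\rm o}$ be its endpoints of even and odd parity. Encode the triple $(s,u,i)$ by the state
\[
\big(u_1,\dots,u_h,\ v_s(u^{\rm e}),\ v_s(u^{\rm o})\big),
\]
which has $d$ coordinates. The splits are the digits of $u$, followed by those of the two labels. Let $S_s$ be the set of states with first index $s$. The target is uniform on $S_1$ in $\mathcal H_0$, and on $S_1\cup S_2$ in $\mathcal H_1$, with the indicator of the support as unnormalized density. The chains start independently. Both are uniform on $S_1$ in $\mathcal H_0$, and chain $s$ is uniform on $S_s$ in $\mathcal H_1$.

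Two states of the support that differ in one coordinate share a label, so they have the same $s$. Updating the label of the endpoint other than $u$ redraws $i$ uniformly. Updating $u_i$ moves $u$ to the other endpoint with probability $1/2$. All other updates do nothing. Thus $S_1$ and $S_2$ are closed, and the law of the process $(u,i)$ depends neither on $s$ nor on the labels.

\emph{Relaxation under $\mathcal H_0$.} For $k\le h$ we have $\pi_k=1/2$. Let $\chi(u)=(-1)^{u_k}$. For any function $g$ of the direction,
\[
P_k(\chi g)=\chi\cdot\big(g-d^{-1}(\Pi_1+\Pi_2)g\big),
\]
where $\Pi_1g=g-h^{-1}\sum_ig(i)$ and $\Pi_2g(i)=g(i)\II\{i=k\}$ are orthogonal projections. On the plane spanned by the constants and $\II\{i=k\}$, their sum has eigenvalues $1\pm\sqrt{1-1/h}$. On its orthogonal complement the sum is the identity. All eigenvalues thus lie in $[1/(2h),2]$, so that $\|P_k^t\chi\|_{L^2(\pi)}\le e^{-t/(2hd)}$.

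For $k>h$ the cell fixes $u$, so only one label can vary. Its first update gives an exact draw from $\pi$ conditioned on the cell, and the integral in \eqref{eq:tau} is at most $(1-1/d)^t$. Hence \eqref{eq:tau} holds with $\tau=2d^2$.

\emph{Indistinguishability.} What a passive diagnostic sees of a chain is determined by its trajectory $(u,i)$ and by the labels $v_s$ of the visited vertices and their neighbours. Use the same two trajectories under both hypotheses. Suppose that no vertex of one is within Hamming distance $2$ of a vertex of the other. Under both hypotheses, the labels involved are then a uniform sample without replacement, so the observations have the same law.

The trajectories are independent and stationary, and a ball of radius $2$ has at most $h^2$ vertices. The excluded event therefore has probability at most $n^2h^22^{-h}$. Separation requires this to be at least $1/3$. \hfill$\square$

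\section{Calculations for Example 2}
\label{app:lc}

\paragraph{Relaxation time.}
The spectral gap $1/(\kappa d)$ for log-concave Gibbs samplers, with a separable convex term allowed in the potential, is due to \citet{ALZ24}. We include a short derivation for boxes.

Let $\tilde U(\theta)=U(\theta)+\sum_cU_c(\theta_c)$, with each $U_c$ nonnegative, convex and $C^2$. Then $\nabla^2\tilde U\succeq\kappa^{-1}\mathrm{diag}(\partial_{cc}\tilde U)$. Work in $L^2(\tilde\pi)$, where $\tilde\pi\propto e^{-\tilde U}$. Put $\mathcal L_c=\partial_{cc}-(\partial_c\tilde U)\partial_c$ and $\mathcal L=\sum_c\mathcal L_c$. For smooth compactly supported $\psi$, integration by parts gives
\begin{align*}
\sum_c\|\mathcal L_c\psi\|^2&=\int\sum_c\big\{(\partial_{cc}\psi)^2+\partial_{cc}\tilde U\,(\partial_c\psi)^2\big\}\,d\tilde\pi\\
&\le\kappa\int\big\{\|\nabla^2\psi\|_{\rm HS}^2+\nabla\psi^\top\nabla^2\tilde U\,\nabla\psi\big\}\,d\tilde\pi=\kappa\|\mathcal L\psi\|^2.
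\end{align*}
Let $E_c$ be the conditional expectation given all coordinates except $\theta_c$. Since $E_c\mathcal L_c\psi=0$,
\[
\langle g,\mathcal L\psi\rangle=\sum_c\langle g-E_cg,\mathcal L_c\psi\rangle\le\Big(\kappa\sum_c\|g-E_cg\|^2\Big)^{1/2}\|\mathcal L\psi\|.
\]
The functions $\mathcal L\psi$ are dense among the centred elements of $L^2(\tilde\pi)$ \citep{CFM04}. Hence $\mathrm{Var}_{\tilde\pi}(g)\le\kappa\sum_c\|g-E_cg\|^2$.

Now let $U_c$ be $s$ times the fourth power of the distance to the $c$th side of a box, and let $s\to\infty$. Then $\tilde\pi$ converges in total variation to $\pi$ conditioned on the box. For bounded $g$, both sides of the variance inequality pass to the limit. Indeed, $\|g-E_cg\|^2$ is the infimum of $\int(g-g')^2d\tilde\pi$ over functions $g'$ that do not depend on $\theta_c$ and satisfy $|g'|\le\|g\|_\infty$. The Gibbs kernel $d^{-1}\sum_cE_c$ is positive semidefinite, so \eqref{eq:tau} holds with $\tau=\kappa d$.

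\paragraph{Number of splits.}
Bisect $[-W,W]$ to depth $s$ in each coordinate, so that $D=ds$. The bounded leaves are cubes of side $\gamma=2^{1-s}W$. Take $\lambda_C$ uniform on these, and with any positive density on the unbounded leaves. From a point $\theta$ of a bounded leaf, the rejection probability is at most
\[
\EE(U(Z)-U(\theta))_+\le\gamma\sqrt d\,|\nabla U(\theta)|+\kappa d\gamma^2/2.
\]
Let $\theta^*$ be the minimizer of $U$. Integration by parts gives $\int|\nabla U|^2d\pi\le\kappa d$ and $\int|\theta-\theta^*|^2d\pi\le d$. For $W>w+\gamma$ it follows that
\[
\beta\le\frac d{(W-w-\gamma)^2}+\gamma d\sqrt\kappa+\frac{\kappa d\gamma^2}2.
\]
Put $\beta_0=\eps/(800M)$. Choosing $W=w+1+\sqrt{3d/\beta_0}$ and $\gamma\le\beta_0/(3d\sqrt\kappa)$ gives $\beta\le\beta_0$, with $s=O(\log(md\kappa(w+1)/\eps))$.

\end{appendices}

\begin{thebibliography}{99}\small

\bibitem[Adar et~al.(2024)]{AFL24} Adar, T., Fischer, E. and Levi, A. (2024). Improved bounds for high-dimensional equivalence and product testing using subcube queries. arXiv:2408.02347.

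\bibitem[Ascolani et~al.(2024)]{ALZ24} Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem[Asmussen et~al.(1992)]{AGT92} Asmussen, S., Glynn, P.~W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. \emph{ACM Trans. Model. Comput. Simul.} 2.

\bibitem[Batu et~al.(2013)]{Batu13} Batu, T., Fortnow, L., Rubinfeld, R., Smith, W.~D. and White, P. (2013). Testing closeness of discrete distributions. \emph{J. ACM} 60.

\bibitem[Bhatnagar et~al.(2010)]{BBM11} Bhatnagar, N., Bogdanov, A. and Mossel, E. (2010). The computational complexity of estimating convergence time. arXiv:1007.0089.

\bibitem[Bhattacharyya and Chakraborty(2018)]{BC18} Bhattacharyya, R. and Chakraborty, S. (2018). Property testing of joint distributions using conditional samples. \emph{ACM Trans. Comput. Theory} 10.

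\bibitem[Bhattacharyya et~al.(2023)]{BCPSS24} Bhattacharyya, R., Chakraborty, S., Pote, Y., Sarkar, U. and Sen, S. (2023). Testing self-reducible samplers. arXiv:2312.10999.

\bibitem[Biswas et~al.(2019)]{BJV19} Biswas, N., Jacob, P.~E. and Vanetti, P. (2019). Estimating convergence of Markov chains with $L$-lag couplings. \emph{NeurIPS} 32.

\bibitem[Brooks and Gelman(1998)]{BG98} Brooks, S.~P. and Gelman, A. (1998). General methods for monitoring convergence of iterative simulations. \emph{J. Comput. Graph. Statist.} 7.

\bibitem[Brown(2026)]{Brown26} Brown, A. (2026). Convergence of independence Metropolis--Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.

\bibitem[Chen et~al.(2025)]{Chen25} Chen, X., Feng, W., Ju, Z., Miao, T., Yin, Y. and Zhang, X. (2025). Faster mixing of the Jerrum--Sinclair chain. \emph{FOCS}.

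\bibitem[Chen et~al.(2021)]{CLV21} Chen, Z., Liu, K. and Vigoda, E. (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC}.

\bibitem[Chib(1995)]{Chib95} Chib, S. (1995). Marginal likelihood from the Gibbs output. \emph{J. Amer. Statist. Assoc.} 90.

\bibitem[Cordero-Erausquin et~al.(2004)]{CFM04} Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214.

\bibitem[Gelman and Rubin(1992)]{GR92} Gelman, A. and Rubin, D.~B. (1992). Inference from iterative simulation using multiple sequences. \emph{Statist. Sci.} 7.

\bibitem[Jacod and Shiryaev(2003)]{JS03} Jacod, J. and Shiryaev, A.~N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem[Jerrum et~al.(1986)]{JVV86} Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.} 43.

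\bibitem[Johnson(1998)]{Joh98} Johnson, V.~E. (1998). A coupling-regeneration scheme for diagnosing convergence in Markov chain Monte Carlo algorithms. \emph{J. Amer. Statist. Assoc.} 93.

\bibitem[Kumar and Ramesh(2001)]{KR01} Kumar, V.~S.~A. and Ramesh, H. (2001). Coupling vs.\ conductance for the Jerrum--Sinclair chain. \emph{Random Structures Algorithms} 18.

\bibitem[Lambert and Vehtari(2022)]{LV22} Lambert, B. and Vehtari, A. (2022). $R^*$: a robust MCMC convergence diagnostic with uncertainty using decision tree classifiers. \emph{Bayesian Anal.} 17.

\bibitem[Margossian et~al.(2021)]{Marg21} Margossian, C.~C., Hoffman, M.~D., Sountsov, P., Riou-Durand, L., Vehtari, A. and Gelman, A. (2021). Nested $\hat R$: assessing the convergence of Markov chain Monte Carlo when running many short chains. arXiv:2110.13017.

\bibitem[Matsui Smola(2026)]{MS26} Matsui Smola, D. (2026). MCMC can see can't see. arXiv:2610.20020.

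\bibitem[Mirsohi et~al.(2026)]{MGZ26} Mirsohi, K., Gorgi, M. and Zakeri, A. (2026). Certifying and correcting silent MCMC failures: from variable selection to protein alignment. arXiv:2612.25593.

\bibitem[Moins et~al.(2022)]{Moins22} Moins, T., Arbel, J., Dutfoy, A. and Girard, S. (2022). On the use of a local $\hat R$ to improve MCMC convergence diagnostic. arXiv:2205.06694.

\bibitem[Nazl{\i} and Sellentin(2026)]{NS26} Nazl{\i}, K. and Sellentin, E. (2026). NFDiag: high-dimensional MCMC convergence diagnosis with normalizing flows. arXiv:2610.16574.

\bibitem[Roy(2020)]{Roy20} Roy, V. (2020). Convergence diagnostics for Markov chain Monte Carlo. \emph{Annu. Rev. Stat. Appl.} 7.

\bibitem[Vehtari et~al.(2021)]{Veh21} Vehtari, A., Gelman, A., Simpson, D., Carpenter, B. and B\"urkner, P.-C. (2021). Rank-normalization, folding, and localization: an improved $\hat R$ for assessing convergence of MCMC. \emph{Bayesian Anal.} 16.

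\end{thebibliography}

\end{document}
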